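# A SHORT PROOF OF AN $O(\sqrt n\ln n)$ EXPECTED ITERATION BOUND FOR INTERIOR-POINT ALGORITHMS ON TODD'S MODEL WITH CAUCHY DATA

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider Todd's random linear program $\min\{e^Tx: Ax=Ae,\ x\ge0\}$, where $e$ is the all-ones vector and the $m\times n$ matrix $A$ has independent, identically distributed centered Cauchy entries. Huang gave an $O(n^{1.5})$ bound, in expectation and with high probability, on the number of iterations needed to solve it. His bound applies to feasible primal-dual $O(\sqrt nL)$ algorithms that start from $(e,e)$ and satisfy the usual centrality condition. We give a short proof based on rescaling one column of $A$. For the same algorithms it yields the better bound $O(\sqrt n\ln n)$, and it also covers independent symmetric stable entries of any index $0<\alpha\le2$.

*Mathematics subject classification:* 90C05, 90C51, 68Q25.

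*Key words:* Linear programming, Interior-point algorithms, Random LP models, Finite termination, Isolation lemma.

## 1. Introduction

The worst-case bounds for interior-point algorithms, beginning with that of Karmarkar [7], involve the bit length $L$ of the data. The standard primal-dual methods need $O(\sqrt nL)$ iterations on a linear program (LP) with $n$ variables. One aim of probabilistic analysis is to replace $L$ by a slowly growing function of $n$.

Todd [14] proposed several random models for this purpose. Ye [19] studied high probability bounds of order $\sqrt n\ln n$ for Gaussian models. Anstreicher et al. [1] proved an expected bound of $O(n\ln n)$ for an infeasible algorithm on a degenerate model. The nondegenerate model with $b=Ae$ and cost vector $e$ has been harder to treat, and its early analyses were affected by an error in [14] (see [15] and the account in [17, Section 3.1]). For this model Huang obtained the expected bound $O(n^{1.5})$, first for Gaussian entries [4] and then for Cauchy entries [5]. Ji and Potra [6] gave related bounds for approximate solutions. When $A$, $b$ and the cost vector are all independently random or perturbed, logarithmic estimates for the relevant condition measures are due to Spielman and Teng [13] and to Cheung and Cucker [3].

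In this paper we give a simpler proof of the main results of [5], Theorems 4.4 and 5.1 there. For the same model and algorithms, the proof improves $O(n^{1.5})$ to $O(\sqrt n\ln n)$.

The task is to show that $\xi$, the least positive component of the optimal primal-dual pair, is rarely small. The argument in [5] computes distributions of basic solutions by Cramer's rule and characteristic functions, estimates the density of a ratio of Cauchy variables, and conditions on the optimal basis at the cost of a factor $\binom nm$. We need none of these steps. One orthogonality relation shows that the $j$th components of the optimal pair can be small only for a narrow range of lengths of the $j$th column. It follows at once that $P(\xi<t)\le mnt$.

The plan of fixing all data except one parameter, and confining the bad values of that parameter to a short interval, comes from the isolation lemma of Mulmuley, Vazirani and Vazirani [11] and its continuous version by Beier and Vöcking [2]. The orthogonality argument is the classical monotonicity of complementary solutions, as in Minty [9]. The dilation inequality in Lemma 4.1 is a standard property of unimodal laws (see Olshen and Savage [12]). The stopping rule is that of Mehrotra and Ye [8], and we reprove the case we need. The contribution here is the use of the length of a column as the isolating parameter, which we have not seen applied to this model.

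Section 2 describes the model and proves the rescaling lemma. Section 3 specifies the algorithms and the stopping rule. The expected and high probability bounds are proved in Sections 4 and 5, and Section 6 treats stable laws.

## 2. The Random Model

Let $1\le m\le n$ and $n\ge2$, and let $e\in R^n$ be the all-ones vector. For $A\in R^{m\times n}$ the primal and dual problems are

$$\text{(LP)}\qquad \min\ e^Tx\quad\text{subject to}\quad Ax=Ae,\ x\ge0,$$

$$\text{(LD)}\qquad \min\ e^Ts\quad\text{subject to}\quad s=e-A^Ty,\ s\ge0 .$$

Thus $(x,s)$ is a feasible pair exactly when $x,s\ge0$ and

$$x-e\in\ker A,\qquad s-e\in\operatorname{im}A^T. \tag{1}$$

The two subspaces in (1) are orthogonal. By LP duality, a feasible pair is optimal exactly when $x_is_i=0$ for every $i$.

In the Cauchy model the entries of $A$ are independent with characteristic function $\exp(-c|t|)$, where $c>0$. So $A$ has the density

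$$f(A)=\prod_{i,j}\frac{c}{\pi(c^2+a_{ij}^2)}.$$

Write $D_j(\lambda)$ for the identity matrix with its $j$th diagonal entry replaced by $\lambda$. The only property of $f$ that we use is that shrinking a column does not decrease it:

$$f(AD_j(\lambda))\ge f(A)\qquad\text{for all }A,\ \text{all }j,\ \text{and }0<\lambda<1. \tag{2}$$

From now on, $A$ is any random matrix with a density satisfying (2).

We discard the null set of matrices of rank less than $m$. The remaining set is invariant under rescaling of columns. Since $(e,e)$ is a feasible pair, each remaining $A$ has an optimal basis. Let $\sigma^*$ be the index set of the lexicographically first one, and let $(x^*,s^*)$ be its basic optimal pair, which is a Borel function of $A$. Then $x_j^*=0$ for $j\notin\sigma^*$, and $s_j^*=0$ for $j\in\sigma^*$. Put

$$\xi=\min_{1\le j\le n}\,(x_j^*+s_j^*). \tag{3}$$

From $(x^*-e)^T(s^*-e)=0$ we get $\sum_j(x_j^*+s_j^*)=n$, so $0\le\xi\le1$.

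Suppose $\xi>0$. By complementary slackness, every primal optimum vanishes outside $\sigma^*$ and every dual optimum $s$ vanishes on $\sigma^*$. The optimal pair is then unique and nondegenerate, and (3) agrees with the quantity $\xi$ of [5]. Lemma 4.1 will show that $\xi>0$ with probability one.

The following deterministic lemma is the key step.

**Lemma 2.1.** *Let $0<\lambda<1$ and $D=D_j(\lambda)$. If $(x,s)$ is an optimal pair for $A$ and $(x',s')$ is an optimal pair for $AD$, then*

$$x_j\ge1-\lambda\qquad\text{or}\qquad s_j'\ge1-\lambda .$$

*Proof.* By (1), applied to $A$ and to $AD$,

$$p=(x-e)-D(x'-e)\in\ker A,\qquad q=(s-e)-D^{-1}(s'-e)\in\operatorname{im}A^T .$$

Hence $p^Tq=0$. For $i\ne j$, complementarity gives

$$p_iq_i=(x_i-x_i')(s_i-s_i')=-x_is_i'-x_i's_i\le0 ,$$

so $p_jq_j\ge0$. But

$$p_j=x_j-(1-\lambda)-\lambda x_j',\qquad \lambda q_j=(1-\lambda)-s_j'+\lambda s_j .$$

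If $x_j$ and $s_j'$ were both less than $1-\lambda$, we would have $p_j<0<q_j$, a contradiction. $\square$

## 3. The Algorithms and Their Stopping Rule

We consider algorithms that start at $(x^0,s^0)=(e,e)$ and generate feasible pairs $(x^k,s^k)$, measurable in $A$, with duality gaps $g_k=(x^k)^Ts^k$. We assume that there are constants $0<\gamma\le1$ and $C>0$, independent of $A$, $m$ and $n$, such that

$$x_j^ks_j^k\ge\gamma g_k/n\qquad\text{for all }j\text{ and }k, \tag{4}$$

$$\text{for each }0<\varepsilon\le1\text{ there is a }k\le C\sqrt n\,\ln(n/\varepsilon)\text{ with }g_k<\varepsilon. \tag{5}$$

This is the class treated in [5]. Condition (4) is condition (6) of that paper. Condition (5) spells out the convergence rate of an $O(\sqrt nL)$ algorithm, on which Theorem 3.2 of that paper rests. Some such rate must be assumed, since the constant sequence $(e,e)$ satisfies (4). The predictor-corrector method of Mizuno, Todd and Ye [10] is one algorithm with both properties.

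Let $\sigma^k=\{j:x_j^k\ge s_j^k\}$. The next result is the criterion of [8] in the nondegenerate case.

**Theorem 3.1.** *If (4) holds and $g_k<\gamma\xi^2/n$, then $\sigma^k=\sigma^*$.*

*Proof.* We omit the index $k$. The hypothesis implies $\xi>0$. If $g=0$, then $(x,s)$ is the unique optimal pair and the claim is clear, so let $g>0$. By (1) we have $(x-x^*)^T(s-s^*)=0$, that is,

$$s^Tx^*+x^Ts^*=g .$$

All terms on the left are nonnegative. For $j\in\sigma^*$ we have $x_j^*\ge\xi$, and hence $s_j\le g/\xi$. Therefore

$$s_j^2\le g^2/\xi^2<\gamma g/n\le x_js_j ,$$

which gives $s_j<x_j$. Exchanging the roles of $x$ and $s$ gives $x_j<s_j$ for $j\notin\sigma^*$. $\square$

Let $K$ be the first $k$ with $g_k<\gamma\xi^2/n$, and let $K=\infty$ if $\xi=0$. At iteration $K$ the optimal basis is known, and two linear systems give the exact primal and dual solutions. The algorithm does not need to know $\xi$. It can test at each iteration whether $\sigma^k$ is an optimal basis, and it then stops after at most $K$ iterations. Taking $\varepsilon=\gamma\xi^2/n$ in (5), we obtain

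$$K\le C\sqrt n\left(2\ln n+\ln\frac1\gamma+2\ln\frac1\xi\right). \tag{6}$$

## 4. The Bound in Expectation

By (6), it remains to estimate the lower tail of $\xi$.

**Lemma 4.1.** *If $A$ has a density satisfying (2), then $P(\xi<t)\le mnt$ for every $t>0$.*

*Proof.* We may assume $t<1$. Fix $j$, put $\lambda=1-t$ and $D=D_j(\lambda)$, and let

$$S=\{A:\ x_j^*(A)+s_j^*(A)<t\}.$$

For an integer $r\ge1$ we have $D^r=D_j(\lambda^r)$ and $1-\lambda^r\ge t$. By Lemma 2.1, the matrices $A$ and $AD^r$ cannot both lie in $S$. Hence the sets $S,\ SD,\ SD^2,\dots$ are pairwise disjoint.

The map $A\mapsto AD^r$ multiplies $m$ entries by $\lambda^r$ and fixes the others. So (2) gives, for $r\ge0$,

$$P(SD^r)=\lambda^{mr}\int_Sf(AD^r)\,dA\ \ge\ \lambda^{mr}P(S).$$

Summing over $r\ge0$ yields $1\ge P(S)/(1-\lambda^m)$. Thus

$$P(S)\le1-(1-t)^m\le mt .$$

The lemma follows by adding these bounds over $j=1,\dots,n$. $\square$

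**Theorem 4.2.** *Let $A$ have a density satisfying (2), as it does in the Cauchy model. For any feasible primal-dual algorithm that starts at $(e,e)$ and satisfies (4) and (5),*

$$E(K)\le C\sqrt n\left(6\ln n+2+\ln\frac1\gamma\right).$$

*In particular, the expected number of iterations needed to solve (LP) and (LD) exactly is $O(\sqrt n\ln n)$, and hence $O(n^{1.5})$.*

*Proof.* By Lemma 4.1,

$$E\Big(\ln\frac1\xi\Big)=\int_0^\infty P\big(\xi<\exp(-u)\big)\,du\le\int_0^\infty\min\{1,\ mn\exp(-u)\}\,du=\ln(mn)+1 .$$

Now take expectations in (6) and use $m\le n$. $\square$

## 5. The Bound with High Probability

The same lemma bounds the anticipated number of iterations, that is, it gives a bound that holds with probability tending to one as $n\to\infty$.

**Theorem 5.1.** *Under the assumptions of Theorem 4.2, for every $u>0$,*

$$P\left(K\le C\sqrt n\Big(6\ln n+2u+\ln\frac1\gamma\Big)\right)\ge1-\exp(-u).$$

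*In particular, $K=O(\sqrt n\ln n)$ with probability at least $1-1/n$, and $K=O(n^{1.5})$ with probability at least $1-\exp(-n)$.*

*Proof.* Apply Lemma 4.1 with $t=\exp(-u)/(mn)$. With probability at least $1-\exp(-u)$ we have $\ln(1/\xi)\le u+2\ln n$, and (6) gives the inequality. The two special cases are $u=\ln n$ and $u=n$. $\square$

## 6. Concluding Remarks

Section 6 of [5] asks whether the $O(n^{1.5})$ bound extends to independent entries with characteristic function $\exp(-c|t|^\alpha)$, for all $0<\alpha\le2$. The answer is yes. It is a classical theorem that each of these laws has an even density that is nonincreasing on $[0,\infty)$ (Wintner [16]; see also Yamazato [18]). A product of such densities satisfies (2). Theorems 4.2 and 5.1 therefore apply, with constants that do not depend on $\alpha$ or $c$. In particular, the case $\alpha=2$ improves the Gaussian bound of [4] to $O(\sqrt n\ln n)$. The unimodality theorem is needed only for this extension, since (2) is evident for the Cauchy and Gaussian densities.

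Our argument replaces $L$ by $O(\ln n)$. The factor $\sqrt n$ comes from the worst-case rate (5), and we do not address whether it can be reduced on average.
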